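# The Privacy-Latency Tradeoff of Coded Federated Learning: A Converse for All Private Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded federated learning (CFL) counters stragglers by giving the server a privacy-preserving encoding of each local dataset before training. Existing privacy-performance tradeoffs describe one code under one update rule, so they cannot tell whether a better design would avoid the cost of privacy. In this paper, we determine the optimal tradeoff over all codes and all training protocols for federated linear regression. Suppose the loss is $\mu$-strongly convex in dimension $d$, the coded data satisfy $\epsilon$-mutual information differential privacy, and each of a fixed number of devices delivers a gradient-sized message with probability $p$ per round. In the regime where the privacy constraint is active, the optimal worst-case number of rounds is
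$$\tilde\Theta\left(\frac{(d/\epsilon)^{1/4}}{p\sqrt{\mu}}\right).$$
The lower bound allows nonlinear codes of unlimited size, unlimited local computation, and a free downlink. It is attained by the noisy Gaussian projection of stochastic CFL, used as a preconditioner. The key step is to show that private coded data carry little information about the eigenvectors of a covariance matrix whose spectrum has no large gaps. We derive this from Busemann's intersection inequality.

## I. Introduction

In federated learning (FL) [2], edge devices train a common model by exchanging updates with a server. Training may take many rounds, and in each round some devices miss the deadline. When the local datasets differ, these stragglers hold information that no other device can supply.

Coded federated learning (CFL) [3], [4] moves some of this information to the server in advance, in the form of a coded dataset. A more faithful code helps training but reveals more about individual samples. Sun, Shao, Mao, Li, and Zhang [1] quantified this conflict for their stochastic CFL (SCFL) scheme, using mutual information differential privacy (MI-DP) [7]. Their analysis raises a basic question: *for a given privacy budget, how much training time can any coded dataset save?* We answer it up to logarithmic factors.

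### A. Related Works

The first CFL schemes [3], [4] encode the data by random projection, whose MI-DP was studied in [9]. Gaussian noise is added in [5] and [1]. Adaptive CFL (ACFL) [6] uploads noisy Gram matrices and tunes the aggregation weights. All of these are achievability results, as Table I summarizes. Schemes that exchange padded data between devices [8] use a different trust model. Preconditioning with a sketch is a standard idea [10], and it has recently been used for private regression [11].

**Table I. Guarantees for CFL.**

| Framework | Coded data | Stated guarantee | Converse over all private codes |
|---|---|---|---|
| CodedFedL [4] | Projection | SGD-type convergence | No |
| SCFL [1] | Projection and noise | $O(1/K)$ error after $K$ rounds | No |
| ACFL [6] | Noisy Gram matrix | $O(1/K)$ error after $K$ rounds | No |
| This paper | Arbitrary | Optimal rounds up to logarithms | Yes |

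Known lower bounds for quadratic optimization do not settle the question. Those of [12] restrict either the operations of the algorithm or the protocol to one round. Those of [13], [14] count matrix-vector products, and [15] concerns exact singularity. None gives the server a free, arbitrarily long encoding of the data. Lower bounds for private covariance estimation [16]–[18] do not settle it either. A code that estimates the covariance poorly could still be valuable side information in an interactive protocol.

### B. Contributions

- We prove a lower bound on training latency for every MI-DP code and every training protocol (Theorem 3). To our knowledge, it is the first such converse for CFL.
- We bound the information that private coded data carry about the eigenvectors of an ill-conditioned covariance (Theorem 2). This rests on an entropy inequality for the orthogonal group (Lemma 2).
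- We match the converse with the code of [1] and a standard preconditioned method (Theorem 1). The tradeoff is thus determined for a fixed number of devices. When the server only adds up the updates and $p$ is constant, it is also determined as a function of the number of devices.

### C. Organization

Section II defines the model, and Section III gives the achievable scheme. Section IV states the information bounds and the tradeoff. Section V proves the converse, and Section VI concludes.

### D. Notations

Logarithms are natural unless a base is shown, and $\mathbf I$ is the identity matrix. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $C,c_0>0$ may change between lines, and $\tilde\Theta$ hides powers of $\log d$. The Chebyshev polynomials are $T_k$ and $U_k$. They satisfy $|T_k|\le1$ and $|U_k|\le k+1$ on $[-1,1]$, and $0\le U_k\le(k+1)T_k$ on $[1,\infty)$.

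## II. Coded Federated Learning for Linear Regression

### A. System Model

Each of $N$ devices holds $l$ samples, with features $X_i\in\mathbb R^{l\times d}$ and labels $y_i\in\mathbb R^l$. Every feature vector has norm at most one, and every label lies in $[-1,1]$. The server minimizes
$$f(w)=\frac12\sum_{i=1}^N\|X_iw-y_i\|^2,$$
whose minimum is $f^*$. Put $H_i=X_i^\top X_i$ and $H=\sum_iH_i$. The data are *admissible* if $H_i\preceq L\mathbf I$ for all $i$ and $H\succeq\mu\mathbf I$.

**Assumption 1.** We have $N\ge3$, $L\ge100$, $l\ge dL$, and $\mu\le NL$. For a fixed $a\ge3$, the parameters $N,l,\mu,\epsilon$ lie in $[d^{-a},d^a]$. Constants may depend on $a$, and $d$ is sufficiently large in terms of $a$.

In each round, the messages of a random set of devices arrive. These sets are IID over rounds and independent of everything else. Each device arrives with probability $p$, and at least one arrives with probability $\bar p$. Independent links give $\bar p=1-(1-p)^N$, while a common outage gives $\bar p=p$.

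### B. General CFL Schemes

A scheme uses public randomness $R$ and independent private randomness at each device. Before training, device $i$ uploads a coded dataset $Z_i$. This is an arbitrary function of its data and randomness, with values in a standard Borel space. The upload is free and always succeeds.

**Definition 1 ($\epsilon$-MI-DP [7]).** A scheme is *$\epsilon$-private* if, for every device $i$, every value of $R$, every distribution of the local dataset, and every $j$,
$$I(\text{sample }j;\,Z_i\mid\text{the other samples})\le\epsilon .$$

The protected unit is a whole sample. As in [1], [6], only the coded data are constrained.

Training lasts $K$ rounds. In each round the server broadcasts anything it knows, and every device replies with an arbitrary $M$-bit message, which may be lost. The server finally outputs $\hat w$.

A scheme is *aggregating* if its training messages belong to an abelian group of order at most $2^M$, and the server sees only the arrival set and the sum of the arrived messages. Weighted sums of fixed-point updates have this form.

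**Definition 2.** A scheme is *accurate* if, on all admissible data, with probability at least $2/3$,
$$f(\hat w)-f^*\le\max\left\{\tfrac14\big(f(0)-f^*\big),\,d^{-3}\right\}.$$

Our bounds are expressed through
$$\Gamma_g=\min\left\{d,\ \sqrt{\frac{gL}{\mu}},\ \frac{(gd/\epsilon)^{1/4}}{\sqrt\mu}\right\}.$$

## III. Preconditioned Coded Federated Learning

### A. Coded Data Preparation

We use the coded features of [1], with $c=400d$ rows and noise variance $\sigma^2=10\sqrt{d/\epsilon}$:
$$Z_i=G_iX_i+\sigma\,\Xi_i .$$
Here $G_i$ and $\Xi_i$ are private matrices with IID standard Gaussian entries. No coded labels are needed. With $\lambda=\sqrt N\sigma^2$, the server forms
$$P=\sum_{i=1}^N\Big(\frac1cZ_i^\top Z_i-\sigma^2\mathbf I\Big)+\lambda\mathbf I .$$

### B. Gradient Aggregation Scheme

The server keeps the model $w_t$ fixed until every device has arrived once. A device sends its rounded local gradient until it has been heard, and sends zero afterward. The sums therefore add up to a rounded gradient $\hat\nabla f(w_t)$. Starting from $w_{-1}=w_0=0$, the server applies the heavy-ball update [26]
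$$w_{t+1}=w_t-\gamma P^{-1}\hat\nabla f(w_t)+\theta^2(w_t-w_{t-1}),\tag{1}$$
with $\gamma,\theta$ given in Appendix A. When one of the first two terms of $\Gamma_N$ is the smallest, an uncoded variant is used.

**Theorem 1 (Achievability).** Under Assumption 1, there is an $\epsilon$-private aggregating scheme with $M=O(d\log d)$ and
$$K=O\big((1+\Gamma_N)\log^2d\,/\,p\big)$$
that attains $f(\hat w)-f^*\le d^{-a}$ with probability at least $2/3$ on all admissible data.

*Proof.* See Appendix A. ∎

## IV. Theoretical Analysis

### A. Information in Private Coded Data

We say that a device *encodes $n$ samples from $\mathcal N(0,\Sigma)$* if it draws them independently, projects each onto the unit ball, gives them zero labels, pads with zero samples to size $l$, and applies its encoder. We write the raw samples as $\Sigma_0\xi_j$, where $\Sigma_0\Sigma_0^\top=\Sigma$ and $\xi_j\sim\mathcal N(0,\mathbf I)$.

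The first lemma is a mutual-information version of the fingerprinting argument [16]–[18]; see also [20].

**Lemma 1.** Fix $R$ and $\Sigma_0$. Let $Z$ be an $\epsilon$-private encoding of $n\ge100d$ samples, and let $S=\mathbb E[\sum_j(\xi_j\xi_j^\top-\mathbf I)\mid Z]$. Then
$$\mathbb E\|S\|_F^2\le8\epsilon n^2+Ce^{-n/500}.$$

*Proof.* See Appendix B. ∎

Lemma 1 controls the Fisher information about rotations that mix eigenvectors with comparable eigenvalues. For other rotations it loses a factor of the condition number, which we cannot afford. The difficulty is real: under approximate differential privacy, a subspace containing the data can be released exactly [19]. The next lemma shows that it suffices to control rotations among neighboring eigenvectors.

A *window* is a set of cyclically consecutive indices in $\{1,\dots,d\}$. For a matrix $V$, let $V_{-\mathcal W}$ denote its columns outside the window $\mathcal W$.

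**Lemma 2.** Let $V$ be Haar distributed on $\mathrm O(d)$. Suppose $I(V;Z)<\infty$ and the law of $Z$ given $V$ is unchanged when a column of $V$ changes sign. Let $e_s$ be the average of $I(V;Z\mid V_{-\mathcal W})$ over the $d$ windows of size $s$. Then, for $2\le s\le d$,
$$I(V;Z)\le\frac{d^3-d}{s^3-s}\,e_s .$$

*Proof.* See Appendix C. ∎

Other entropy factorizations can be found in [22]. We combine Lemma 2 with a logarithmic Sobolev inequality, which converts Fisher information into mutual information as in [21]. Call a positive diagonal matrix *$s$-graded* if its entries in every window of size $s$ are within a factor of two of each other.

**Theorem 2.** Let $D\preceq\mathbf I/2$ be $s$-graded, with $3\le s\le d$, and let $V$ be Haar distributed and independent of $R$. Suppose $g$ devices of an $\epsilon$-private scheme each encode $n\ge100d$ independent samples from $\mathcal N(0,VDV^\top)$. Then
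$$I(V;Z_1,\dots,Z_g\mid R)\le C\Big(\frac ds\Big)^3\,\frac{g\,(\epsilon n^2+e^{-n/500})}{d}.$$

*Proof.* See Appendix D. ∎

A graded spectrum with $d/s=O(\log d)$ can have any polynomial condition number, so the loss is now only logarithmic.

### B. A Two-Party Eigenvalue Problem

In the problem $\mathrm{GAP}_m$, party $\nu\in\{1,2\}$ holds an $m\times m$ matrix with $0\preceq Q_\nu\preceq\mathbf I$. The parties must distinguish the *far* case $\lambda_{\min}(Q_1+Q_2)\ge m^{-2}$ from the *near* case $\lambda_{\min}(Q_1+Q_2)\le m^{-3}$.

**Lemma 3.** For large $m$, every public-coin protocol that solves $\mathrm{GAP}_m$ with error at most $1/3$ uses at least $c_0m^2/\log^{16}m$ bits in the worst case.

*Proof.* See Appendix E. ∎

### C. Privacy-Latency Tradeoff Analysis

**Theorem 3 (Converse).** Under Assumption 1, consider any accurate $\epsilon$-private scheme.

(i) If $\epsilon\le d/\log^{23}d$ and $\Gamma_1\ge\log^{26}d$, then
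$$pKM\ge\frac{d\,\Gamma_1}{\log^{24}d}.$$

(ii) If the scheme is aggregating, $N\epsilon\le d/\log^{23}d$, and $\Gamma_N\ge\log^{26}d$, then
$$\bar pKM\ge\frac{d\,\Gamma_N}{\log^{24}d}.$$

*Proof.* See Section V. ∎

Since $\Gamma_N\le\sqrt N\,\Gamma_1$, Theorems 1 and 3 give the following.

**Corollary 1 (Optimal tradeoff).** Let $Cd\log d\le M\le d\log^{O(1)}d$.

- Under the conditions of (i), if $N\le\log^{O(1)}d$, the optimal number of rounds over all accurate $\epsilon$-private schemes is $\tilde\Theta(\Gamma_1/p)$.
- Under the conditions of (ii), if $\bar p=O(p)$, the optimum over aggregating schemes is $\tilde\Theta(\Gamma_N/p)$. This covers constant $p$, and common outages with any $p$.

**Remark 1 (Value of coded data).** Take $N$ fixed and $L\le\mu d^2$, under the conditions of (i). Training without coded data takes $\tilde\Theta(\sqrt{L/\mu}/p)$ rounds. The best speedup from coding is therefore
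$$\tilde\Theta\big(\max\{1,(\epsilon L^2/d)^{1/4}\}\big).$$
When $\epsilon\le d/L^2$, no code gives more than a polylogarithmic gain. Above this threshold, the budget must grow as the fourth power of the desired speedup.

**Remark 2 (Scope).** The converse uses Definition 1 only on datasets with zero labels. It thus also applies to codes that protect features alone.

## V. A Converse via Code Reuse

We turn a fast CFL scheme into a cheap protocol for $\mathrm{GAP}_m$ with $m=\lfloor d/2\rfloor$. Theorem 2 lets the parties share their coded datasets with few bits. They then reuse those datasets in many simulated training runs, paying only for the training messages.

In case (i), set $g=1$, $\Gamma=\Gamma_1$, and $B=pKM$. In case (ii), set $g=\lfloor N/3\rfloor$, $\Gamma=\Gamma_N$, and $B=\bar pKM$. Define
$$\delta=\left\lfloor\min\left\{\frac L4,\frac{\sqrt{d/(g\epsilon)}}{\log^{11}d}\right\}\right\rfloor,\qquad n=4d\delta,\qquad\tau=\max\left\{\frac{\mu}{g\delta},\,d^{-2}\right\}.$$
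The hypotheses give $\delta\ge25$, $100d\le n\le l$, and
$$\tau^{-1/2}\ge c_0\Gamma/\log^{5.5}d\ge\log^{20}d.\tag{2}$$

Choose three disjoint groups of $g$ devices. Party $\nu$ simulates group $\nu$. Both parties simulate the server, group 3, and the remaining devices, which hold zero samples.

### A. Embedding with a Graded Spectrum

Each party rounds its eigenvalues up to multiples of $d^{-3}$ and announces them, using $O(d\log d)$ bits. We keep the name $Q_\nu$ for the rounded matrix.

Let $J=\lceil\log_2(1/\tau)\rceil$ and $s=\lfloor d/(4J+4)\rfloor$, so that $d/s=O(\log d)$. Let $\Lambda$ be a diagonal matrix of order $d-m$ with entries in $\{1,2^{-1},\dots,2^{-J}\}$, each occurring at least $2s$ times. Draw a public Haar matrix $O$, which is not given to the simulated scheme, and put
$$\bar Q_\nu=O(Q_\nu\oplus\Lambda)O^\top+\tau\mathbf I,\qquad F=\bar Q_1+\bar Q_2+\tau\mathbf I .$$
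Then $3\tau\mathbf I\preceq F\preceq5\mathbf I$. Since $2\Lambda\succeq\tau\mathbf I\succeq d^{-2}\mathbf I$,
$$\lambda_{\min}(F)\ge3\tau+d^{-2}\ \text{ (far)},\qquad\lambda_{\min}(F)\le3\tau+\tfrac12d^{-2}\ \text{ (near)}.\tag{3}$$

Sort the eigenvalues of $Q_\nu\oplus\Lambda$ and arrange their ranks cyclically as $1,3,5,\dots,6,4,2$. Ranks in a window of size $s$ differ by at most $2s-2$. No entry of $\Lambda$ can therefore lie strictly between two values in the window. These values all lie in one interval $[2^{-k-1},2^{-k}]$ or in $[0,2^{-J}]\subseteq[0,\tau]$. After adding $\tau$, their ratios are at most two. Hence
$$\bar Q_\nu/(4d)=V_\nu D_\nu V_\nu^\top,$$
where $D_\nu$ is $s$-graded and known to both parties. The matrix $V_\nu$ is $O$ times an eigenvector matrix of $Q_\nu\oplus\Lambda$, so it is Haar distributed for every fixed input.

### B. Transmission of the Coded Data

A *setup* consists of a value of $R$, the arrival sets, all private randomness, and the data and codes of groups 1 and 2. Each device in group $\nu$ encodes $n$ samples from $\mathcal N(0,\bar Q_\nu/(4d))$. The value of $R$, the arrival sets, and the randomness of the other devices come from public coins.

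By Theorem 2, the codes of group $\nu$ carry $O(d^2/\log^{19}d)$ nats about $V_\nu$, given $R$. We use exact channel simulation [25, Theorem 1 and Section III]. It states that, with common randomness, a sender who holds the input of a channel can make both parties obtain the same sample of its output, using at most $I+\log_2(I+1)+5$ bits in expectation. Here $I$ is the mutual information in bits, and the alphabets are arbitrary Polish spaces.

Party $\nu$ applies this, given $R$, to the channel from $V_\nu$ to its codes. It then privately draws its devices' data and randomness from their conditional law given $(V_\nu,R)$ and the codes. The resulting setup has exactly the intended distribution.

The parties generate $t_0=\lceil C\log d\rceil$ setups, independently given $O$. The expected cost is $O(d^2/\log^{18}d)$ bits. They give up if the cost exceeds $d^2/\log^{17}d$, which has probability $o(1)$. We analyze the protocol without this cutoff and add $o(1)$ to its error.

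### C. Solving Linear Systems by Training

**Lemma 4.** There is a procedure, deterministic given $O$ and the setups, that maps a common vector $b$ to a common vector $w$ using $O((B+d\log d)\log d)$ bits. For each fixed $O$ and fixed $b$ with $\|b\|\le d^4$, it satisfies $\|w-F^{-1}b\|\le d^{-8}$ with probability at least $1-d^{-3}$.

*Proof.* If $\|b\|>d^4$, output zero. Otherwise let $\phi(w)=\frac12w^\top Fw-b^\top w$. Its gap at $w$ is $\Delta=\frac12r^\top F^{-1}r$, where $r=b-Fw$. Start from $w=0$, where $\Delta\le d^{10}$, and perform one stage with each setup.

*The stage.* By exchanging rounded vectors $\bar Q_\nu w$, the parties obtain a common $\tilde r$ with $\|\tilde r-r\|\le d^{-40}$. They skip the stage if $\tilde r=0$. Otherwise, each device of group 3 receives $\delta$ copies of the sample $(\sqrt\tau\,\mathbf e_j,\ \tilde r_j/\|\tilde r\|)$ for every basis vector $\mathbf e_j$.

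The parties now run the scheme. The codes of groups 1 and 2 do not depend on these new data, so they need not be resent. In case (i), each party sends the arrived messages of its device. In case (ii), it sends the sum of its group's arrived messages in each round with an arrival. The expected cost is at most $2B$. The stage is abandoned if the cost would exceed $40B$, which has probability at most $1/20$.

From the output $\hat w$, form $u=\|\tilde r\|\hat w/\sqrt\tau$. The parties replace $w$ by $w+u/2$ if this vector has norm at most $d^7$ and has a smaller value of $\phi$, evaluated to within $d^{-40}$. A stage costs $40B+O(d\log d)$ bits and never increases $\Delta$ by more than $2d^{-40}$.

*Admissibility.* By (8) in Appendix B and the chi-square tail bound, the following holds with probability $1-o(1)$. No sample is changed by the projection, and every device of group $\nu\in\{1,2\}$ satisfies $0.64\,\delta\bar Q_\nu\preceq H_i\preceq1.44\,\delta\bar Q_\nu$. Devices of group 3 have $H_i=\delta\tau\mathbf I$. The data are then admissible, and $H'=H/(g\delta)$ satisfies $F/2\preceq H'\preceq2F$.

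*Progress.* Direct substitution gives
$$f(\hat w)-f(0)=\frac{g\delta\tau}{\|\tilde r\|^2}\,\psi(u),\qquad\psi(u)=\tfrac12u^\top H'u-\tilde r^\top u .$$
In particular, $f(0)-f^*\ge g\delta\tau/20\ge d^{-2}$. The current setup is independent of the earlier stages. By Definition 2, with conditional probability at least $2/3-1/20-o(1)\ge1/2$, the run finishes with $\psi(u)\le\frac34\min\psi$. On this event,
$$\tfrac18u^\top Fu-\tfrac12\tilde r^\top u\le\tfrac12\psi(u)\le-\tfrac3{16}\tilde r^\top H'^{-1}\tilde r\le-\tfrac3{32}\tilde r^\top F^{-1}\tilde r .\tag{4}$$
This also implies $\|u\|\le2d^2\|\tilde r\|$.

Suppose $\Delta\ge d^{-20}$, so that $\|r\|\ge d^{-11}$. Replacing $\tilde r$ by $r$ then changes both ends of (4) by $o(\Delta)$. The left end becomes $\phi(w+u/2)-\phi(w)$, and the right end becomes $-3\Delta/16$. The candidate thus has gap at most $7\Delta/8$ and norm $O(d^6)$, and it is accepted.

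By a Chernoff bound, with probability at least $1-d^{-3}$ the gap drops below $d^{-20}$ within $t_0$ stages. It then stays below $2d^{-20}$. The claim follows from $F\succeq3d^{-2}\mathbf I$. ∎

### D. The Eigenvalue Test

We will need $F^{-1}v$ for vectors with $\|v\|\le2$ that depend on the setups. We remove this dependence by random masking, as in self-correction [27]. Draw a fresh public $\xi\sim\mathcal N(0,d^6\mathbf I)$, apply Lemma 4 to $\xi+v$ and to $\xi$, and subtract.

Given the setups and the past, the laws of $\xi+v$ and $\xi$ are within $d^{-3}$ in total variation. Also, $\xi$ is independent of the setups, and $\|\xi\|>d^4$ has exponentially small probability. The result is therefore within $2d^{-8}$ of $F^{-1}v$, except with probability $O(d^{-3})$.

We now use Chebyshev acceleration of inverse iteration. Put
$$Y=(3\tau+d^{-2})F^{-1},\qquad k_0=\lceil10d\sqrt\tau\log d\rceil .$$
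From a public uniform unit vector $v_0$, the parties compute
$$v_1=Yv_0+\eta_0,\qquad v_{k+1}=2Yv_k-v_{k-1}+\eta_k,$$
where $\eta_k$ is the solver error. They stop and answer "near" as soon as some $\|v_k\|>2$ with $k\le k_0$. Otherwise they answer "far". With probability $1-o(1)$, every error incurred has norm at most $d^{-7}$. Moreover,
$$v_k=T_k(Y)v_0+\sum_{j<k}U_{k-1-j}(Y)\eta_j .$$

In the far case, (3) gives $\|Y\|\le1$. Hence $\|v_k\|\le1+k_0^2d^{-7}<2$, and the answer is correct.

In the near case, $Y$ has a unit eigenvector $z$ with eigenvalue $x\ge1+1/(7\tau d^2)$. Then
$$T_{k_0}(x)\ge\tfrac12\big(1+\sqrt{2(x-1)}\big)^{k_0}\ge d^2 .$$
With probability $1-o(1)$ we have $|z^\top v_0|\ge1/d$. If the test has not stopped earlier, then
$$|z^\top v_{k_0}|\ge T_{k_0}(x)\,(d^{-1}-k_0^2d^{-7})>2,$$
and the answer is again correct.

### E. Communication Cost

The protocol solves $\mathrm{GAP}_m$ with error $o(1)$. By Lemma 3,
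$$\frac{d^2}{\log^{17}d}+C\,d\sqrt\tau\log^2d\,(B+d\log d)\ge\frac{c_0d^2}{\log^{16}d}.$$
By (2), the terms on the left that do not involve $B$ are $O(d^2/\log^{17}d)$. Therefore
$$B\ge\frac{c_0\,d\,\tau^{-1/2}}{\log^{18}d}\ge\frac{d\,\Gamma}{\log^{24}d},$$
which proves Theorem 3. ∎

## VI. Conclusions

We determined, up to logarithmic factors, how much a private coded dataset can shorten federated linear regression. The latency follows a quarter-power law in the privacy budget. Larger codes, nonlinear codes, and additional local computation cannot improve this law, and the noisy Gaussian projection already attains it.

**Limitations and future works.** The converse is a worst-case statement. Its logarithmic factors are large, so it identifies exponents and is not numerically informative at practical dimensions. Outside the cases of Corollary 1, the dependence on a growing $N$ remains open. Devices that share secret keys, privacy of the training messages, and nonlinear models are not treated.

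## Appendix A: Proof of Theorem 1

*Privacy.* The rows of $Z_i$ are IID $\mathcal N(0,H_i+\sigma^2\mathbf I)$. Fix all samples except one, with feature $x$, and let $H_-$ be the Gram matrix of the others. Put $t=x^\top(H_-+\sigma^2\mathbf I)^{-1}x\le\sigma^{-2}$. The KL divergence of the law of $Z_i$ from its law at $x=0$ is
$$\frac c2\big(t-\log(1+t)\big)\le\frac{c}{4\sigma^4}=\epsilon .$$
Mutual information is at most the average divergence from any fixed law, so Definition 1 holds.

*Preconditioner.* We have $\mathbb EP=H_\lambda:=H+\lambda\mathbf I$. Fix $u$ with $u^\top H_\lambda u=1$. Then
$$u^\top(P-H_\lambda)u=\sum_ia_i\big(\chi^2_{c,i}/c-1\big),\qquad a_i=u^\top H_iu+\sigma^2\|u\|^2,$$
with independent chi-square variables. The triangle inequality gives $(\sum_ia_i^2)^{1/2}\le u^\top Hu+\lambda\|u\|^2=1$.

By [28], the sum has magnitude at most $2\sqrt{t/c}+2t/c$ except with probability $2e^{-t}$. Take $t=4d$, so the bound is below $1/4$. A union bound over a $1/4$-net of size $9^d$ gives $H_\lambda/2\preceq P\preceq3H_\lambda/2$, except with probability $2e^{-d}$. The spectrum of $A=P^{-1/2}HP^{-1/2}$ then lies in
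$$[\alpha,\beta]=\Big[\frac{2\mu}{3(\mu+\lambda)},\,2\Big].$$

*Convergence.* In (1), take $\gamma=4/(\sqrt\beta+\sqrt\alpha)^2$ and $\theta=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. The matrix $Y=((1+\theta^2)\mathbf I-\gamma A)/(2\theta)$ has norm at most one. Let $z_t=P^{1/2}(w_t-w^*)$, where $w^*$ minimizes $f$, and let $\eta_j$ be the rounding errors in these coordinates. Then
$$z_t=\theta^tU_t(Y)z_0-\theta^{t+1}U_{t-1}(Y)z_0+\sum_{j<t}\theta^{t-1-j}U_{t-1-j}(Y)\eta_j,$$
and so
$$\|z_t\|\le(2t+1)\theta^t\|z_0\|+(1-\theta)^{-2}\max_j\|\eta_j\|.$$
By Assumption 1, all iterates are polynomially bounded and inverse-polynomial precision suffices. Thus $O(\sqrt{\beta/\alpha}\log d)$ gradients, with $O(\log d)$ bits per coordinate, give error $d^{-a}$.

This accounts for the third term of $\Gamma_N$. For the second term, use $P=\mathbf I$ and $[\alpha,\beta]=[\mu,2NL]$. For the first, collect the gradients at $0,\mathbf e_1,\dots,\mathbf e_d$, which determine $w^*$ to the required precision.

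*Latency.* Collecting one gradient takes more than $t$ rounds with probability at most $Ne^{-pt}$. Its mean duration is therefore at most $(2+\log N)/p$. Stopping after ten times the expected total duration fails with probability at most $1/10$. ∎

## Appendix B: Proof of Lemma 1

Let $x_j$ be the projected samples. They are independent, so
$$I(\xi_j;Z)\le I(x_j;Z)\le I(x_j;Z\mid x_{-j})\le\epsilon .\tag{5}$$
For $|t|\le1/4$ we have $-\frac12\log(1-2t)-t\le2t^2$. Hence every fixed symmetric $\Phi$ with $\|\Phi\|\le1/4$ satisfies
$$\log\mathbb E\exp\langle\Phi,\xi_j\xi_j^\top-\mathbf I\rangle\le2\|\Phi\|_F^2 .\tag{6}$$
Now let $\Phi$ depend on $Z$. Apply the Donsker-Varadhan inequality to the law of $\xi_j$ given $Z$, average over $Z$, and sum over $j$. By (5) and (6),
$$\mathbb E\langle\Phi,S\rangle\le n\epsilon+2n\,\mathbb E\|\Phi\|_F^2 .\tag{7}$$
Put $S'=S\,\mathbf 1\{\|S\|\le n\}$. Taking $\Phi=S'/(4n)$ in (7) gives $\mathbb E\|S'\|_F^2\le8\epsilon n^2$.

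For the remainder, let $W=\sum_j(\xi_j\xi_j^\top-\mathbf I)$. Jensen's inequality gives
$$\mathbb E\|S-S'\|_F^2\le4d\,\mathbb E(\|S\|-n/2)_+^2\le4d\,\mathbb E(\|W\|-n/2)_+^2 .$$
The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [29]. Taking $t=\sqrt n/10$ shows that
$$0.64\,\mathbf I\preceq\frac1n\sum_j\xi_j\xi_j^\top\preceq1.44\,\mathbf I\quad\text{except with probability }2e^{-n/200}.\tag{8}$$
Since $\mathbb E\|W\|^4\le C(nd)^4$, the Cauchy-Schwarz inequality bounds the remainder by $Cn^5e^{-n/400}\le Ce^{-n/500}$. ∎

## Appendix C: Proof of Lemma 2

Let $s\ge3$ and $q=s/(s-1)$, and let $\kappa_s$ be the volume of the unit ball in $\mathbb R^s$. Busemann's intersection inequality [23] states that, for a star body $\mathcal K\subset\mathbb R^s$ and a uniform unit vector $v$,
$$\mathbb E\,|\mathcal K\cap v^\perp|^s\le\kappa_{s-1}^s\big(|\mathcal K|/\kappa_s\big)^{s-1}.$$
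Let $\mathcal R\phi(v)$ be the mean of $\phi$ over the unit vectors orthogonal to $v$. Taking $\mathcal K$ with radial function $\phi^{1/(s-1)}$ gives $\|\mathcal R\phi\|_s\le\|\phi\|_q$ for positive continuous $\phi$. This extends to all nonnegative $\phi\in L^q$ by approximation. By Hölder's inequality, a uniform orthonormal pair $(u,v)$ satisfies
$$\mathbb E[\phi(u)\psi(v)]\le\|\phi\|_q\|\psi\|_q .$$

Consider any other law of $(u,v)$ with finite divergence and marginal densities $\rho_1,\rho_2$. The last inequality gives $\mathbb E[(\rho_1(u)\rho_2(v))^{1/q}]\le1$ under the uniform law. The Donsker-Varadhan inequality then yields
$$\mathrm{KL}(u)+\mathrm{KL}(v)\le\frac{s}{s-1}\,\mathrm{KL}(u,v),\tag{9}$$
where each divergence is taken from the corresponding uniform law.

Let $u,v$ be the first and last columns of $V$ in a window $\mathcal W$ of size $s$. Given $V_{-\mathcal W}$, they form a uniform orthonormal pair in an $s$-dimensional space. Apply (9) to their law given $(V_{-\mathcal W},Z)$ and average:
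$$I(u;Z\mid V_{-\mathcal W})+I(v;Z\mid V_{-\mathcal W})\le\frac s{s-1}\,I(u,v;Z\mid V_{-\mathcal W}).$$
Using the chain rule and averaging over the $d$ starting points, we obtain
$$2(e_s-e_{s-1})\le\frac s{s-1}(e_s-e_{s-2}).$$
With $\Delta_s=e_s-e_{s-1}$, this reads $(s-2)\Delta_s\le s\Delta_{s-1}$. Thus $\Delta_s/(s(s-1))$ is nonincreasing for $s\ge2$.

A column is determined up to sign by the others, so $e_1=0$. Also $\sum_{k=2}^sk(k-1)=(s^3-s)/3$. Hence $3e_s/(s^3-s)$ is a running weighted average of a nonincreasing sequence, and is itself nonincreasing. Since $e_d=I(V;Z)$, the lemma follows. ∎

## Appendix D: Proof of Theorem 2

Fix $R$ and write $Z=(Z_1,\dots,Z_g)$. Let $\varphi(z\mid V)$ be the density of $Z$ with respect to its law when the raw samples are standard Gaussian. Since $0\prec D\preceq\mathbf I/2$, the likelihood ratio of the raw samples is positive and bounded, with bounded derivatives in $V$. The density $\varphi$ is its conditional expectation, so it has the same properties. In particular $I(V;Z)<\infty$, and Lemma 2 applies.

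The logarithmic Sobolev inequality on $\mathrm{SO}(s)$ with the Frobenius metric [30] states that
$$\mathrm{Ent}(\phi)\le\frac Cs\,\mathbb E\frac{\|\nabla\phi\|^2}{\phi}$$
for smooth positive $\phi$. Apply it to $\varphi(z\mid\cdot)$ along the rotations of the columns in a window $\mathcal W$. By sign symmetry, averages over $\mathrm{SO}(s)$ and $\mathrm O(s)$ agree. Integrating over $z$ and $V$ gives
$$I(V;Z\mid V_{-\mathcal W})\le\frac Cs\,\mathbb E\|\nabla_{\mathcal W}\log\varphi(Z\mid V)\|^2 .\tag{10}$$

Let $A$ be skew-symmetric and supported on $\mathcal W\times\mathcal W$. Along the curve $Ve^{tA}$, the log-likelihood of a raw sample $VD^{1/2}\xi$ has derivative $\xi^\top\tilde A\xi$ at $t=0$, where
$$\tilde A_{jk}=\tfrac12A_{jk}\Big(\sqrt{D_{kk}/D_{jj}}-\sqrt{D_{jj}/D_{kk}}\Big).$$
The matrix $\tilde A$ is symmetric with zero diagonal. Since $D$ is $s$-graded, $\|\tilde A\|_F\le\|A\|_F$.

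The derivative of $\log\varphi(Z\mid V)$ is the conditional mean of the sum of these derivatives over all samples. It equals $\langle\tilde A,S\rangle$, where $S=\sum_iS_i$ and $S_i$ is the matrix of Lemma 1 for device $i$, with $\Sigma_0=VD^{1/2}$. The gradient in (10) therefore has norm at most $\|S_{\mathcal W\times\mathcal W}\|_F$.

Each entry of $S$ belongs to at most $s$ of the $d$ windows, so $e_s\le(C/d)\,\mathbb E\|S\|_F^2$. Given $V$, the matrices $S_i$ are independent and centered. Lemma 1 thus gives
$$\mathbb E\|S\|_F^2\le g\,(8\epsilon n^2+Ce^{-n/500}).$$
Lemma 2 completes the proof. ∎

## Appendix E: Proof of Lemma 3

Call a symmetric $n\times n$ matrix GOE if its upper-triangular entries are independent centered Gaussians, with variance $1/n$ off the diagonal and $2/n$ on it. We use three published facts.

- **(F1)** Suppose two parties hold the two coordinates of IID standard Gaussian pairs with correlation $\rho$. The transcript of any $k$-bit public-coin protocol satisfies $\mathrm{KL}(P^\rho\|P^0)\le\rho^2k$ [24, Eq. (10), Theorems 4 and 5].
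- **(F2)** If $k/n$ converges in $(0,1)$, the $k$-th GOE eigenvalue differs from the $k/n$ quantile of the semicircle law by $O(\sqrt{\log n}/n)$ in probability [31, Remark 8].
- **(F3)** The expected number of GOE eigenvalues in an interval of length $t$ is at most $Cnt$ [32].

We convert a small correlation into a change in the number of positive eigenvalues, and that change into near-singularity of a linear map. Below, "w.h.p." means with probability $1-o(1)$.

*Step 1: From correlation to an eigenvalue count.* Let $n=\lfloor m/\log^7m\rfloor$ and $\rho_1=(\log n)/n$. The parties hold GOE matrices $W_1,W_2$ whose corresponding entries have correlation $\rho\in\{0,\rho_1\}$. Put
$$Y=(W_1+W_2)/\sqrt2-\mathbf I=\sqrt{1+\rho}\,W-\mathbf I,$$
where $W$ is GOE. Let $x_1,\dots,x_n$ be the eigenvalues of $Y$, and let $n_+$ of them be positive.

Let $j$ be the integer part of $n$ times the semicircle mass above $1-\rho_1/4$. By (F2), the $j$-th and $(j+2)$-th largest eigenvalues of $W$ are w.h.p. within $\rho_1/8$ of $1-\rho_1/4$. Since $(1+\rho_1)^{-1/2}=1-\rho_1/2+O(\rho_1^2)$, w.h.p.
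$$n_+<j\ \text{ if }\rho=0,\qquad n_+\ge j+2\ \text{ if }\rho=\rho_1 .$$
By (F3), Markov's inequality, and the standard GOE norm bound, w.h.p.
$$\frac1{n\log n}\le|x_i|\le4\ \text{ for all }i,\qquad\sum_i\frac1{|x_i|}\le n\log^2n .\tag{11}$$
Let $G$ be a public $n\times j$ matrix with IID $\mathcal N(0,1/n)$ entries. W.h.p., $G$, $W_1$, and $W_2$ have norm at most 3.

*Step 2: A rational sign function.* We use sinc quadrature [33]. Let $h=1/\log n$ and $t_k=e^{kh}$, where $k$ ranges over the $O(\log^2n)$ integers with $n^{-12}\le t_k\le n^{12}$. Define the odd function
$$r(x)=\frac{2h}\pi\sum_k\frac{t_kx}{x^2+t_k^2}.$$
For $x>0$ it equals $\frac h\pi\sum_k\operatorname{sech}(kh-\log x)$. By Poisson summation, the sum over all integers differs from 1 by at most $2\sum_{i\ge1}\operatorname{sech}(\pi^2i/h)=O(n^{-\pi^2})$. For $n^{-2}\le x\le4$, the omitted terms total $O(n^{-10})$. Under (11), therefore,
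$$\|r(Y)-\operatorname{sign}(Y)\|\le n^{-9}.\tag{12}$$

*Step 3: A linear map.* Put
$$c_k=\sqrt{\frac{t_k}{1+t_k}},\qquad D_k=\frac{Y-\mathrm it_k\mathbf I}{1+t_k},\qquad E_k=c_kD_k^{-1}.$$
For $u=(z,(y_k))$ with $z\in\mathbb R^j$ and $y_k\in\mathbb C^n$, define the real-linear map $\mathcal Mu=e=(e_*,(e_k))$ by
$$e_k=D_ky_k-c_kGz,\qquad e_*=Gz+\frac{2h}\pi\sum_kc_k\operatorname{Re}y_k .$$
Since $c_kE_k=t_k(Y-\mathrm it_k\mathbf I)^{-1}$, these equations are equivalent to
$$y_k=E_kGz+D_k^{-1}e_k,\qquad(\mathbf I+r(Y))Gz=e_*-\frac{2h}\pi\sum_k\operatorname{Re}(E_ke_k).\tag{13}$$

Work in an eigenbasis of $Y$. Let $G_+$ and $G_-$ consist of the rows of $G$ that belong to positive and negative eigenvalues. Given $Y$, they are independent Gaussian matrices.

If $n_+<j$, choose a unit vector $z$ with $G_+z=0$, and set $y_k=E_kGz$. By (12) and (13),
$$\|\mathcal Mu\|\le3n^{-9}\|u\|.\tag{14}$$

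*Step 4: Conditioning when $n_+\ge j+2$.* Let $\Omega=\mathbf I+\sum_kE_k^*E_k$. It is diagonal, with entries
$$1+\sum_k\frac{t_k+t_k^2}{x_i^2+t_k^2}\le C\log^2n+\frac{\pi\,r(x_i)}{2h\,x_i}\le\frac{C\log^2n}{|x_i|}.$$
By (11), $\omega=\operatorname{tr}\Omega$ satisfies $n\le\omega\le Cn\log^4n$. Split $\Omega$ into blocks $\Omega_\pm$ in the same way as $G$.

Apply the Cauchy-Schwarz inequality to each positive-eigenvalue coordinate of the second equation in (13). As $r(x)>0$ for $x>0$, we get $G_+z=\Omega_+^{1/2}v$ for some $v$ with $\|v\|\le\|e\|$. Thus $z=\Psi v$, where $\Psi=G_+^\dagger\Omega_+^{1/2}$.

The inverse Wishart mean gives $\mathbb E\|G_+^\dagger\|_F^2=nj/(n_+-j-1)\le nj$. The rows of $G_+$ are exchangeable and independent of $G_-$. Hence, given $Y$,
$$\mathbb E\|\Psi\|_F^2\le\frac{\omega}{n_+}\,nj\le n\omega\le\omega^2,\qquad\mathbb E\|\Omega_-^{1/2}G_-\Psi\|_F^2\le\frac\omega n\,\mathbb E\|\Psi\|_F^2\le\omega^2 .$$
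W.h.p., both Frobenius norms are at most $\omega\log n$. In addition, $\|\Omega_+^{1/2}G_+z\|=\|\Omega_+v\|\le\omega\|e\|$, and $\|D_k^{-1}\|\le1+n\log n$ by (11). The first equation in (13) now gives, for every $u$,
$$\|u\|\le\|z\|+\|\Omega^{1/2}Gz\|+\max_k\|D_k^{-1}\|\,\|e\|\le Cn\log^5n\,\|\mathcal Mu\|.\tag{15}$$

*Step 5: The instance.* Write $\mathcal M=\mathcal M_1+\mathcal M_2$, where $\mathcal M_2$ contains exactly the terms involving $W_2$. Party $\nu$ knows $\mathcal M_\nu$. We have $\|\mathcal M_1\|=O(\log n)$ and $\|\mathcal M_2\|\le3$. Let $Q_1,Q_2$ be the matrices of the quadratic forms
$$\frac{\|\mathcal M_1u-u'\|^2}{\log^3n},\qquad\frac{\|\mathcal M_2u+u'\|^2}{\log^3n}$$
in the variables $(u,u')$. Their order is $O(n\log^2n)\le m$, and we pad them to order $m$ with identity blocks. W.h.p. $Q_\nu\preceq\mathbf I$. A party for which this fails uses $\mathbf I$ instead.

If $\rho=0$, take $u$ from (14) and $u'=-\mathcal M_2u$. Then $\lambda_{\min}(Q_1+Q_2)\le9n^{-18}\le m^{-3}$.

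If $\rho=\rho_1$, let $\mathcal E$ be the sum of the two numerators. Then $\|\mathcal Mu\|^2\le2\mathcal E$ and $\|u'\|\le\sqrt{\mathcal E}+3\|u\|$. By (15),
$$\lambda_{\min}(Q_1+Q_2)\ge\frac{c_0}{n^2\log^{13}n}\ge m^{-2}.$$

A $k$-bit protocol for $\mathrm{GAP}_m$ therefore distinguishes $\rho=0$ from $\rho=\rho_1$ with error $1/3+o(1)$. By Pinsker's inequality and (F1),
$$k\ge c_0/\rho_1^2\ge c_0m^2/\log^{16}m .\qquad∎$$
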